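\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof:} }{$\blacksquare$\vskip\belowdisplayskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\phy}{\mathcal{T}}
\newcommand{\ephy}{\widehat{\mathcal{T}}}
\newcommand{\desc}[1]{\lfloor #1\rfloor}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\vcal}{\mathcal{V}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Sharp thresholds for estimating latent tree graphical models:
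An all-or-nothing form of Steel's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steel's conjecture predicts that a latent tree on $n$ leaves can be
learned from $O(\log n)$ samples when its hidden states can be
inferred. For homogeneous balanced trees we turn this prediction into
an identity. Let $I_\infty$ be the limiting mutual information between
the leaves of two deep sibling subtrees. It is positive exactly when
hidden states can be inferred. In every Gaussian or discrete reversible
model, $(1-\eps)\ln n/I_\infty$ samples reveal asymptotically nothing
about how a few given leaves are related, so that even one quartet
cannot be guessed better than chance. With $(1+\eps)\ln n/I_\infty$
samples, a polynomial-time algorithm finds a tree that is exactly
correct after deleting $o(n)$ leaves. The latter result holds for the
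Gaussian and Ising models throughout the Kesten-Stigum regime, and for
every reversible model with short enough edges. For all the models, we
also find the optimal fraction of correct clades, which is a staircase
function of the sample size.
\end{abstract}

\section{Introduction}

\paragraph{Background}
In a latent tree model, a state is drawn at the root of a tree and
passed down the edges through noisy channels. Only the $n$ leaves are
observed. In phylogenetics the leaves are species and a sample is one
site of a sequence alignment. Gaussian versions are used for continuous
traits and for multiscale signals. We use the terminology of Mossel,
Roch and Sly~\cite{MRS13} for the two basic problems:
\begin{itemize}
\item {\em Tree Model Estimation (TME).} The tree is unknown and is to
be recovered from $k$ independent samples at the leaves.
\item {\em Hidden State Inference (HSI).} The tree is known and the
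root state of one sample is to be recovered from the leaves.
\end{itemize}
HSI on deep trees undergoes a phase transition. For the Ising and
Gaussian models on the binary tree with edge correlation
$\rho=e^{-\tau}$, it is solvable exactly in the Kesten-Stigum (KS)
regime $2\rho^2>1$~\cite{KS66,EKPS00,MRS13}. For some other models it
remains solvable beyond that regime (see~\cite{MRS11}).

\paragraph{Steel's Conjecture}
Steel~\cite{Ste01} predicted that $O(\log n)$ samples suffice for TME
in the Ising model whenever HSI is solvable. Mossel~\cite{Mos04} proved
this for balanced trees, and showed that polynomially many samples are
needed on the other side of the transition. General trees and further
models were treated in~\cite{DMR11,Roc10,MHR13,MRS11}, and maximum
likelihood in~\cite{RS17}. The paper~\cite{MRS13}, which is our
starting point, brought Gaussian models into this theory. It computed
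the information that Gaussian leaves carry about the root, and it
learned balanced trees with unknown real edge weights from
$O(\log^2 n)$ samples, spending a fresh block of samples on each level.

These results relate TME to HSI at the level of orders of magnitude.
They do not say which quantity on the HSI side determines the number of
samples. Nor do they say whether $\log n$ samples are needed for the
deep branchings, which are often the ones of interest. The usual
$\Omega(\log n)$ bounds concern the whole tree, and come from counting
trees or from the hardest of many local rearrangements. They leave open
the possibility that far fewer samples give a rough picture of the top
of the tree.

\paragraph{Our contributions}
We answer both questions for homogeneous balanced trees. Let $I_j$ be
the mutual information, in one sample, between the leaves of the two
halves of a $j$-level tree, and let $I_\infty=\lim_j I_j$. The critical
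number of samples is
$$
k^\star=\frac{\ln n}{I_\infty}.
$$
Below $k^\star$, the deep structure of the tree is invisible in every
model that we consider. Above $k^\star$, almost all clades can be found
in every model. In the Gaussian and Ising models, and in all reversible
models with short edges, the deep structure is then recovered as well,
all at once and in polynomial time. In the Gaussian case the threshold
is explicit:
\begin{equation}\label{eq:explicit}
k^\star=\frac{2\ln n}{-\ln\left(4\rho^2(1-\rho^2)\right)},
\qquad 2\rho^2>1.
\end{equation}
The results are stated in Section~\ref{sec:results}, and the proofs are
outlined in Section~\ref{sec:overview}.

\paragraph{Further related work}
Recovering a single level of the tree, given the levels below it,
resembles a planted matching problem. For independent pairs, the
principle that most pairs can be matched once their mutual information
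exceeds $\ln n$ appears in the work of Dai, Cullina and
Kiyavash~\cite{DCK19}. See~\cite{KNW22,AG26,WYFM26} for related
thresholds and converses. Wang and Hu~\cite{WH26} treat matchings of
several views, where a hierarchy of subsets of views becomes
recoverable. This is the closest analogue we know of to our
Theorem~\ref{thm:stairs}. In our problem the pairs are dependent, and
errors must be controlled through $\log_2 n$ nested matchings. The
sensitivity of HSI to inexact edge weights is studied
in~\cite{MRS13,CLRS25}. Here we need to infer hidden states with an
inexact {\em topology}.

\subsection{Definitions}

\noindent\textbf{Trees.}
Let $\phy$ be the complete rooted binary tree with $h$ levels, whose
$n=2^h$ leaves are labeled by a uniformly random bijection with $[n]$.
The {\em level} $\lev(v)$ of a vertex is its height above the leaves.
The {\em clade} $\desc{v}$ is the set of labels below $v$. A descendant
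of $v$ is {\em within depth $d$} of $v$ if it is at most $d$ levels
below $v$. This includes $v$ itself. For $B\subseteq[n]$, we write
$\phy|B$ for the rooted tree spanned by $B$, with vertices having one
child suppressed.

\medskip
\noindent\textbf{Markov random fields on trees.}
Except in Theorem~\ref{thm:unknown}, all edges have the same weight
$\tau>0$. The parameters are fixed and known, and $\rho=e^{-\tau}$.

\begin{definition}[Gaussian Model]
The root state is standard normal. A vertex $v$ with parent $u$ has
state $Z_v=\rho Z_u+\sqrt{1-\rho^2}\,N_v$, where the $N_v$ are
independent standard normals.
\end{definition}

\begin{definition}[General Time-Reversible (GTR) Model]
Let $Q$ be a $q\times q$ rate matrix with positive off-diagonal entries
and second eigenvalue $-1$, reversible with respect to $\pi$. The root
state has law $\pi$, and the states $Z_v\in[q]$ are passed along each
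edge with transition matrix $M=e^{\tau Q}$. The symmetric case with
$q=2$ is the Ising, or CFN, model.
\end{definition}
The data $Y=(Z^i_a)_{i\in[k],a\in[n]}$ consist of $k$ samples at the
leaves, independent given $\phy$. We call HSI {\em solvable} if, for a
known tree and one sample, the mutual information between the root and
the leaves does not tend to $0$ as $h\to\infty$. Information is
measured in nats.

\begin{definition}[Sibling Information]
For a known tree, let $y_1,y_2$ be the children of a vertex on level
$j\geq1$. Set $I_j=I(Z_{\desc{y_1}};Z_{\desc{y_2}})$ and
$I_\infty=\lim_{j\to\infty}I_j$.
\end{definition}
Proposition~\ref{prop:info} shows that $I_j$ is nonincreasing, and that
$I_\infty>0$ if and only if HSI is solvable. In the Gaussian model,
\begin{equation}\label{eq:gaussinfo}
I_j=-\tfrac12\ln(1-r_j^2),\qquad r_1=\rho^2,\qquad
r_{j+1}=\frac{2\rho^2r_j}{1+r_j}.
\end{equation}
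Here $r_j\to\max\{2\rho^2-1,0\}$, which gives (\ref{eq:explicit}).

\begin{definition}[Accuracy]
An estimator maps $Y$ to a rooted binary tree $\ephy$ with leaf set
$[n]$. Its {\em agreement} is
$$
\agr(\ephy)=\frac1n\max\{|B|\ :\ \ephy|B=\phy|B\}.
$$
Its {\em clade accuracy} $\cl(\ephy)$ is the fraction of the $n-1$
non-singleton clades of $\phy$ that are clades of $\ephy$.
\end{definition}
These correspond to the maximum agreement subtree and to the
Robinson-Foulds distance. Since most clades are small, $\cl$ measures
shallow structure. Agreement near $1$ requires the deep structure to be
right as well.

\subsection{Results}\label{sec:results}

Throughout, $n\to\infty$ and $k/\ln n\to\alpha\in(0,\infty)$.

\begin{theorem}[Main Result: Below the Threshold]\label{thm:nothing}
Consider any Gaussian or GTR model with $\alpha I_\infty<1$. There is
$c>0$ such that, for large $n$ and all $m\leq n^c$, the joint law of
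$\phy|[m]$ and $Y$ is within total variation distance $n^{-c}$ of the
product of its marginals. Moreover, $\E[\agr(\ephy)]\to0$ for every
estimator.
\end{theorem}

\begin{theorem}[Main Result: Above the Threshold]\label{thm:all}
Consider the Gaussian model, the CFN model, or a GTR model with
$\tau\leq\tau_0(Q)$, where $\tau_0(Q)>0$ depends only on $Q$. If
$\alpha I_\infty>1$, there is a polynomial-time estimator such that,
with probability $1-o(1)$,
$$
\agr(\ephy)\geq1-2^{-h^{1/6}/2}.
$$
This holds uniformly over the labelings of the leaves.
\end{theorem}
In particular, above the threshold the root split is found up to $o(n)$
leaves, and all but a vanishing fraction of the quartets are correct.

Shallow structure appears gradually, through a sequence of thresholds
that accumulate at $k^\star$. The next result holds for all models,
including those in which HSI is solvable beyond the KS regime.

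\begin{theorem}[Fraction of Correct Clades]\label{thm:stairs}
Consider any Gaussian or GTR model, and assume $\alpha I_j\neq1$ for all
finite $j$. Let $J\in\{0,1,\ldots,\infty\}$ be the number of $j\geq1$
with $\alpha I_j>1$. Then
$$
\sup_{\ephy}\E[\cl(\ephy)]\longrightarrow1-2^{-J}.
$$
For every finite $J'\leq J$, accuracy $1-2^{-J'}-o(1)$ is attained in
polynomial time.
\end{theorem}

Finally, consider the Gaussian setting of~\cite{MRS13}, in which each
edge $e$ has its own unknown correlation $e^{-\tau_e}$. For clade
accuracy, not knowing the weights costs nothing in the worst case.

\begin{theorem}[Unknown Edge Weights]\label{thm:unknown}
Let $0<f\leq g<\ln\sqrt2$, and let $I_\infty(g)$ be the Gaussian sibling
information for $\tau=g$. If $\alpha I_\infty(g)>1$, a polynomial-time
estimator achieves $\E[\cl(\ephy)]\to1$ uniformly over Gaussian models
on balanced trees with all $\tau_e\in[f,g]$. If $\alpha I_\infty(g)<1$,
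no estimator does.
\end{theorem}

We write $c,C$ for positive constants that do not depend on $n$ or on
the level, and that may change from line to line. We always take $n$
large. Running times count arithmetic operations.

\subsection{Proof Overview}\label{sec:overview}

\paragraph{Impossibility}
Suppose $kI_J<(1-\eps)\ln n$, and reveal the tree below level $J$. The
dependence among the revealed subtrees amounts to $kI_j$ nats for each
vertex on a level $j\geq J$. We show that all but $n^{1-c}$ of these
nats are information about the matchings on low levels, even when the
distant ancestor of each leaf is given. Only $n^{1-c}$ nats are left for
the distant ancestors themselves. The estimate for one matching exposes
its pairs one at a time, as in Radhakrishnan's proof of Bregman's
theorem~\cite{Rad97}. It is also related to the contrastive bound
of~\cite{OLV18}.

\paragraph{Lists of candidates}
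Just above the threshold, the test for siblings fails on a fraction
$n^{-c}$ of the true pairs, with $c$ small. In the level-by-level scheme
of~\cite{Mos04,MRS13}, one such failure spoils all its ancestors. We
keep instead a list of candidate subtrees, and allow each one a bounded
number of failed tests near its root. The main step is to show that
every surviving candidate has only a bounded number of errors near its
root. Indeed, using one more remote part of the true tree offers $n$
choices but costs a factor of about $e^{-kI_\infty}$ in probability.
The use of sparsity to contain errors is in the spirit of~\cite{Gac01}.

\paragraph{Hidden states with an inexact topology}
Candidates do contain misplaced leaves. Linear estimators of hidden
states~\cite{MP03} tolerate these if they were chosen independently of
the sample at hand. As in~\cite{MRS13}, independence is therefore the
obstacle to reusing samples. We evaluate a candidate on sample $i$ by
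replacing its leaf set with a nearby set that was constructed without
sample $i$. This is a nested form of cross-fitting (see,
e.g.,~\cite{CCD18}). It costs one sample for every $G$ levels, where $G$
is an arbitrarily large constant. To extract the full information
$I_\infty$, we apply a nonlinear function to the linear estimates a
bounded number of levels down, in the manner of~\cite{MNS16}.

\section{Below the Threshold}

\subsection{Sibling Information}

Let $\ell_j$ be the density of $(Z_{\desc{y_1}},Z_{\desc{y_2}})$ with
respect to the product of its marginals, for siblings $y_1,y_2$ on level
$j-1$. It is invariant under the automorphisms of either subtree. For
distinct $u,w$ on level $j-1$, let
$$
\Lambda(u,w)=\prod_{i=1}^k\ell_j(Z^i_{\desc{u}},Z^i_{\desc{w}}).
$$

\begin{proposition}[Sibling Information]\label{prop:info}
The sequence $I_j$ is finite and nonincreasing, and $I_\infty>0$ if and
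only if HSI is solvable. In the Gaussian model (\ref{eq:gaussinfo})
holds. If $u\neq w$ are on level $j-1$ at distance $d$, then
$\lambda=\ell_j(Z_{\desc{u}},Z_{\desc{w}})$ satisfies
$$
\E[\lambda]\leq1+C\rho^d,\qquad \E[e^{c|\ln\lambda|}]\leq C,\qquad
\E[\ln\lambda]\leq I_j.
$$
The last inequality is an equality exactly when $u,w$ are siblings.
\end{proposition}
\begin{proof}
Adding a level at the bottom applies independent channels to the two
halves, so $I_{j+1}\leq I_j$.

In a GTR model, let $p,p'$ be the posterior laws of $Z_u,Z_w$ given
their own leaves. The density of $(Z_{\desc{u}},Z_{\desc{w}})$ with
respect to the product law is
\begin{equation}\label{eq:density}
\sum_{s,s'}p_s\,p'_{s'}\,(M^d)_{ss'}/\pi_{s'}\leq1+C\rho^d.
\end{equation}
For $d=2$ this is $\ell_j$, which therefore lies in $[1/C,C]$. Since
$\ell_j$ has mean $1$ under the product law, the first two bounds
follow.

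In the Gaussian model, the standardized sum of the leaves below $u$ is
sufficient for $Z_u$. Let $s_{j-1}$ be its squared correlation with
$Z_u$, and let $r_j=\rho^2s_{j-1}$. Then $s_0=1$ and
$s_j=2r_j/(1+r_j)$, which gives (\ref{eq:gaussinfo}). The sums at $u$
and $w$ have correlation $r_j\rho^{d-2}$. Mehler's formula gives
$\E[\lambda]=(1-r_j^2\rho^{d-2})^{-1}$, and $\ln\lambda$ is a quadratic
polynomial in the two sums. Since $r_j\leq\rho^2$, the first two bounds
follow again.

In both models,
$\E[\ln\lambda]=I(Z_{\desc{u}};Z_{\desc{w}})-\KL(P_{uw}\,\Vert\,P_{\rm sib})$,
where $P_{uw}$ is the law of the pair and $P_{\rm sib}$ is the law of a
sibling pair. The first term is at most $I_{j'}\leq I_j$, where $j'$ is
the level of the lowest common ancestor. The divergence is positive for
non-siblings, whose leaves have different correlations.

The claim about solvability follows from the formula for $s_j$ in the
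Gaussian case. In the GTR case, let $x$ be the parent of $y_1,y_2$. Then
$I_j\leq I(Z_x;Z_{\desc{x}})$. Conversely, for any set $E$ of leaf
configurations,
$$
\var\big[\pr[Z_{\desc{y_1}}\in E\,|\,Z_x]\big]
=\pr[Z_{\desc{y_1}}\in E,\,Z_{\desc{y_2}}\in E]-\pr[Z_{\desc{y_1}}\in E]^2
\leq\sqrt{I_j/2}
$$
by Pinsker's inequality. If $I_j\to0$, each half thus becomes
independent of $Z_x$ in total variation. By conditional independence, so
do the two halves together.
\end{proof}

\subsection{Information about Distant Ancestors}

Fix $J$ with $\alpha I_J<1$. Let $F$ be the labeled forest formed by
levels $0,\ldots,J-1$ of $\phy$, and call its $N=n/2^{J-1}$ components
{\em blocks}. Before labeling the leaves, number the vertices at depth
$d$ from the root by $[2^d]$. Let $\sigma$ color each block with the
number of its ancestor at that depth.

\begin{proposition}[Distant Ancestors]\label{prop:color}
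There are $c_0,c>0$ such that, with $d=\lfloor c_0h\rfloor$,
$$
\E\left[\KL\big(P_{\sigma|Y,F}\,\Vert\,U\big)\right]\leq n^{1-c},
$$
where under $U$ the blocks have independent uniform colors.
\end{proposition}
\begin{proof}
Let $P^0_F$ be the law of the data under which the blocks are
independent and have their true marginals. The density of $P_{Y|\phy}$
with respect to $P^0_F$ is the product of $\Lambda(y_1,y_2)$ over the
sibling pairs whose parent is on level $J$ or higher. Hence
\begin{equation}\label{eq:budget}
I(\sigma;Y|F)\leq\E\left[\KL\big(P_{Y|\sigma,F}\,\Vert\,P^0_F\big)\right]
=\sum_{j=J}^h\frac{n}{2^j}\,kI_j-I(\phy;Y|\sigma,F).
\end{equation}
Let $\mathcal{M}_j$ be the matching of the clades of level $j-1$ into
siblings. Let $\mathcal{G}_j$ consist of $\sigma$ and the forest of
levels $0,\ldots,j-1$. Take $c_0<1/2$. By the chain rule,
$$
I(\phy;Y|\sigma,F)\geq\sum_{j=J}^dI(\mathcal{M}_j;Y|\mathcal{G}_j).
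$$

Fix $J\leq j\leq d$. Given $\mathcal{G}_j$, the matching $\mathcal{M}_j$
is uniform among those that respect colors. Expose it as follows. Take
the unmatched clade $u$ containing the smallest label, let $R$ be the
set of other unmatched clades of its color, and reveal the partner
$u'\in R$. The prior chooses $u'$ with probability $1/|R|$. Choosing it
with probability proportional to $\Lambda(u,u')$ defines another law on
matchings, which depends only on $(Y,\mathcal{G}_j)$. The divergence of
the posterior from this law is nonnegative, so
\begin{equation}\label{eq:contrast}
I(\mathcal{M}_j;Y|\mathcal{G}_j)\geq\frac{n}{2^j}\,kI_j
-\E\sum_{\rm steps}\ln\Big(\frac1{|R|}\sum_{w\in R}\Lambda(u,w)\Big).
\end{equation}

To bound one step, condition on $\phy$ and $\sigma$, which fixes $u$ and
$R$. Call $w$ {\em near} if it is within distance $2d$ of $u$, and
{\em far} otherwise. At most $2^d$ clades are near. Fix
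$\theta\in(\alpha I_J,1)$. By Proposition~\ref{prop:info} and
Bernstein's inequality, there is $c_1>0$, independent of $c_0$, such
that $\E[(\ln\Lambda(u,w)-\theta\ln n)_+]\leq n^{-c_1}$ for all $w$. For
far $w$ we have $\E[\Lambda(u,w)]\leq(1+C\rho^{2d})^k$. The logarithm in
(\ref{eq:contrast}) is at most
$$
\ln\Big(\frac1{|R|}\sum_{w\ \rm far}\Lambda(u,w)+\frac{2^dn^\theta}{|R|}\Big)
+\sum_{w\ \rm near}(\ln\Lambda(u,w)-\theta\ln n)_+ .
$$
By Jensen's inequality, its expectation is at most
$Ck\rho^{2d}+2^dn^\theta/|R|+2^dn^{-c_1}$. Within each of the $2^d$
colors, the values $1/|R|$ sum to at most $1+\ln n$.

We now substitute in (\ref{eq:budget}). The terms $n2^{-j}kI_j$ cancel
for $j\leq d$, and
$$
I(\sigma;Y|F)\leq h\left(Cnk\rho^{2d}+4^dn^\theta(1+\ln n)+2^dn^{1-c_1}\right)
+kI_1n2^{-d}.
$$
This is at most $n^{1-c}$ if $c_0<\min\{c_1,(1-\theta)/2\}$. Finally,
given $F$, the coloring $\sigma$ is uniform among colorings with classes
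of equal size. These have $U$-probability at least $(N+1)^{-2^d}$. So
the quantity in the statement exceeds $I(\sigma;Y|F)$ by at most
$2^d\ln(N+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nothing}}

We use the superadditivity of divergence from a product measure: the
divergences of the marginals on disjoint sets of coordinates sum to at
most the total divergence.

\medskip
\begin{proof}(Theorem~\ref{thm:nothing})
Choose $J$ with $\alpha I_J<1$. Let $\varphi$ be an independent uniform
permutation of $[n]$. Relabeling by $\varphi$ preserves the law of
$(\phy,Y)$. It is therefore enough to show that the tree spanned by
$\varphi(1),\ldots,\varphi(m)$ is nearly independent of $(Y,\varphi)$.

Except with probability $O(m^2/N)$, these leaves lie in distinct blocks,
which then form a uniform $m$-tuple. Apply superadditivity to
$\lfloor N/m\rfloor$ disjoint random $m$-tuples. By
Proposition~\ref{prop:color}, the posterior law of the $m$ colors has
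expected divergence $O(mn^{-c})$ from the uniform law. By Pinsker's
inequality, up to an error $O(\sqrt{mn^{-c}}+m^2/N)$ in total variation,
the colors are uniform and independent of each other and of
$(Y,\varphi)$. Such colors are distinct except with probability
$m^22^{-d}$, and distinct colors determine the spanned tree. The first
claim follows after decreasing $c$.

Now fix $m$. The labels of the spanned tree are exchangeable, and every
rooted binary shape has at least $m!/2^{m-1}$ labelings. So $\ephy$ and
$\phy$ agree on $\varphi(1),\ldots,\varphi(m)$ with probability at most
$2^{m-1}/m!+o(1)$. They agree whenever these leaves fall in a largest
agreement set, which has probability $\E[\agr(\ephy)^m]-o(1)$. Hence
$\limsup_n\E[\agr(\ephy)]\leq(2^{m-1}/m!)^{1/m}$. Let $m\to\infty$.
\end{proof}

\section{Above the Threshold}

In this section we prove Theorem~\ref{thm:all}. The labeled tree $\phy$
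is fixed, and its vertices and clades are called {\em true}.

In the Gaussian model, let $X_v=Z_v$. In a GTR model, let
$X_v=(\nu^2(Z_v),\ldots,\nu^q(Z_v))$, where the $\nu^l$ are the
nonconstant eigenvectors of $M$, orthonormal in $L^2(\pi)$, and $\nu^2$
has eigenvalue $\rho$. Thus $X_v$ determines $Z_v$. Every eigenvalue
$\rho_l$ involved satisfies $2\rho_l^2>1$. In the Gaussian and CFN
models this is because $I_\infty>0$, and otherwise we ensure it through
the choice of $\tau_0$. Formulas involving $X$ are read coordinatewise,
with $\rho$ standing for the eigenvalue of the coordinate.

\subsection{Linear Estimators}

For $\omega\in\mathbb{R}^n$, $B\subseteq[n]$ and a true vertex $v$,
define
$$
S_j(\omega)=(2\rho)^{-j}\sum_{a\in[n]}\omega_aX_a,\qquad
S_j(B)=S_j(\one_B),\qquad S_v=S_{\lev(v)}(\desc{v}).
$$
A superscript $i$ refers to sample $i$. Let $\vcal_j$ be the variance of
the first coordinate of $S_v$ on level $j$.

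We generate a sample from independent {\em seeds}, one at each vertex.
The seed of the root is its state. The other seeds are the $N_v$ in the
Gaussian model. In a GTR model they are random maps $[q]\to[q]$, whose
values are drawn independently from the rows of $M$. Such a map is
constant with positive probability. In either model, therefore,
resampling any set of seeds at least $d$ levels above $v$ changes $X_v$
by at most $Ce^{-cd}$ in $L^2$.

\begin{lemma}[Linear Estimators on Arbitrary Sets]\label{lem:linear}
\mbox{}
\begin{enumerate}
\item[(a)] Suppose $\omega$ has at most $\eps2^j$ nonzero entries, all
bounded by $b$ in absolute value, where $\eps\leq1$. Then
$\E|S_j(\omega)|^2\leq Cb^2\eps$ and
$\pr[|S_j(\omega)|>s]\leq Ce^{-cs^2/(b^2\eps)}$.
\item[(b)] Suppose $|B|\leq2^j$, and $B$ contains less than $9/10$ of
every true clade of level $j$. Then the first coordinate of $S_j(B)$ has
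variance at most $\vcal_j-(1-\rho^2)/10$.
\item[(c)] $S_v$ is within $Ce^{-cR}$ in $L^2$ of its conditional
expectation given the seeds within distance $R$ of $v$.
\item[(d)] Fix a Lipschitz function $\chi$ of the first coordinate. Let
$|B_z|\leq2^{j_z}$ for $z\in[m]$, where sets with the same $j_z$ are
disjoint. Then the variance of $\frac1m\sum_z\chi(S_{j_z}(B_z))$ tends
to $0$ as $m\to\infty$, uniformly in $n$ and in the sets and levels.
\end{enumerate}
\end{lemma}
\begin{proof}
We work with one coordinate. Let $\xi_v=X_v-\rho X_u$, where $u$ is the
parent of $v$, and let $\xi_v=X_v$ at the root. In breadth-first order
these are martingale differences. They have variance $1-\rho^2$, or $1$
at the root, and they are either bounded or independent Gaussians. Let
$N_l(B)$ count the ordered pairs of leaves of $B$, equal or not, whose
lowest common ancestor has level at most $l$. Expanding in the $\xi_v$
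gives
\begin{equation}\label{eq:variance}
\var[S_j(B)]=(2\rho)^{-2j}\sum_{l\geq0}(1-\rho^2)\rho^{2l}N_l(B),
\qquad N_l(B)\leq|B|\min\{|B|,2^l\}.
\end{equation}
For $l<h$, the $l$-th term is the contribution of the $\xi_v$ on level
$l$.

(a) Write $\rho^2=2^{-\beta}$, with $0<\beta<1$. By (\ref{eq:variance}),
$\var[S_j(B)]\leq C(|B|/2^j)^{2-\beta}$. All leaf covariances are
nonnegative, so we get the variance bound by taking $B$ to be the
support of $\omega$. The squared coefficients of the $\xi_v$ in
$S_j(\omega)$ then sum to at most $Cb^2\eps$. The tail bound follows
from Azuma's inequality, or from the Gaussian tail.
(Compare~\cite{PR11}.)

(b) A true clade of level $j$ attains the bound on $N_l$ for every $l$,
whereas $N_j(B)\leq\frac9{10}4^j$.

For the remaining parts, fix $t$ and drop from $S_j(B)$ the $\xi_v$
below level $(j-t)_+$. By (\ref{eq:variance}), when $|B|\leq 2^j$ the
error has variance at most $C(2\rho^2)^{-t}$. What remains is
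\begin{equation}\label{eq:truncate}
\sum_{\lev(v)=(j-t)_+}c_vX_v,\qquad
0\leq c_v\leq\frac{|B\cap\desc{v}|}{|\desc{v}|},\qquad
\sum_vc_v\leq\rho^{-t}.
\end{equation}

(c) For $t\leq R$, the expression (\ref{eq:truncate}) is within
$C\rho^{-t}e^{-cR}$ in $L^2$ of a function of the stated seeds. Take $t$
to be a small multiple of $R$.

(d) Replace each $S_{j_z}(B_z)$ by (\ref{eq:truncate}). The average
becomes a function that is $a_v$-Lipschitz in $X_v$, where
$\sum_va_v\leq C\rho^{-t}$ and, by disjointness, $a_v\leq C(t+1)/m$.
Resampling the seed at $u$ changes it in $L^2$ by at most
$b_u=C\sum_va_ve^{-c\,d(u,v)}$, the sum being over the descendants of
$u$. We have $\sum_ub_u\leq C\rho^{-t}$ and, for every $R$,
$$
\max_ub_u\leq C2^R(t+1)/m+C\rho^{-t}e^{-cR}.
$$
By the Efron-Stein inequality, the variance is at most
$(\max_ub_u)\sum_ub_u$. Let $m\to\infty$, then $R\to\infty$, and then
$t\to\infty$.
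\end{proof}

Next we show that linear estimators retain all of $I_\infty$. On the
infinite binary tree, let $W_u$ be the $L^2$ limit of the martingale
$(2\rho)^{-t}\sum_vX_v$, where $v$ ranges over the descendants of $u$ at
depth $t$. Let $I^{(L)}$ be the mutual information between the two
vectors $(W_u)$ at depth $L$ below the two children of the root.

For the CFN model we use a theorem of Yu and
Polyanskiy~\cite[Theorem~1]{YP22}, which implies the following. Suppose
that the states at depth $L$ of the binary tree are observed through
independent copies of a nontrivial symmetric binary-input channel. Then
the law of the log-likelihood ratio of the root converges weakly as
$L\to\infty$, and the limit is the same for all such channels, including
the noiseless one.

\begin{proposition}[Sufficiency of Linear Estimators]\label{prop:suff}
For the models of Theorem~\ref{thm:all}, $I^{(L)}\to I_\infty$.
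\end{proposition}
\begin{proof}
In the Gaussian model, $W_{y_1}$ and $W_{y_2}$ have correlation
$\lim_jr_j$, so $I^{(0)}=I_\infty$. By data processing,
$I^{(0)}\leq I^{(L)}\leq I_{L+1}$.

In a GTR model, the $W_u$ at depth $L$ below $y=y_1$ are observations of
the $Z_u$ through independent copies of one channel. Let $p^W$ and $p^Z$
be the posterior laws of $Z_y$ given the $W_u$ and given the $Z_u$,
respectively. By (\ref{eq:density}), $I^{(L)}$ and $I_{L+1}$ are the
values of one weakly continuous functional at the laws of $p^W$ and
$p^Z$. In the CFN model the channel is symmetric, and it is nontrivial
since $\E[W_u|Z_u]=X_u$. So the theorem just quoted applies.

For short edges we show that $\E|p^Z-p^W|^2\to0$, using a disagreement
argument in the style of~\cite{vdB93}. Given $W$, let $Z'$ be an
independent copy of the states within depth $L$ of $y$. Then
$$
\E[(p^Z_s-p^W_s)^2]=\E\big[p^Z_s(\one\{Z_y=s\}-\one\{Z'_y=s\})\big].
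$$
Let $\Gamma$ be the component of $y$ in $\{v:Z_v\neq Z'_v\}$, possibly
empty. Given $W$, the states form a Markov field, so exchanging $Z$ and
$Z'$ on $\Gamma$ preserves their joint law. If $\Gamma$ does not reach
depth $L$, the exchange fixes $p^Z$ and reverses the sign of the
integrand. The right side is thus at most $\pr[|\Gamma|>L]$.

Fix a connected set $\Gamma_0\ni y$. Let $O$ consist of the states at
the children of vertices of $\Gamma_0$ that lie outside $\Gamma_0$ and
within depth $L$, together with the $W_u$ for $u\in\Gamma_0$ at depth
$L$. If $\Gamma_0$ has $i$ vertices above depth $L$, then $O$ has $i+1$
entries, and $i+1\geq|\Gamma_0|/2$. Let $P(z,o)$ be the joint density of
$(Z_{\Gamma_0},O)$. Given $Z$ and $W$, the probability that $Z'$ equals
$z'$ on $\Gamma_0$ and agrees with $Z$ on the boundary of $\Gamma_0$ is
at most
$$
\min\left\{1,\frac{P(z',O)}{P(Z_{\Gamma_0},O)}\right\}
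\leq\sqrt{\frac{P(z',O)}{P(Z_{\Gamma_0},O)}}.
$$
Summing over pairs $z,z'$ that differ everywhere on $\Gamma_0$, we get
$$
\pr[\Gamma=\Gamma_0]\leq\sum_{z,z'}\int\sqrt{P(z,o)P(z',o)}\,do
\leq q^{2|\Gamma_0|}\,b^{|\Gamma_0|/2}.
$$
Here $b$ is the largest Bhattacharyya coefficient between two distinct
rows of $M$, or of the channel $Z_u\to W_u$. As $\tau\to0$, the matrix
$M$ tends to the identity, and each coordinate of $W_u-X_u$ has variance
$(1-\rho^2)/(2\rho^2-1)\to0$. So $b\to0$. There are at most $4^s$ sets
$\Gamma_0$ of size $s$. It suffices to choose $\tau_0$ so that
$4q^2\sqrt b<1$ for $\tau\leq\tau_0$.
\end{proof}

\subsection{Tests}

Fix $\alpha'<\alpha$ and $\theta<I_\infty$ with $\alpha'\theta>1$. Fix
an integer $G$ so large that
$$
k_0\equiv k-\lceil h/G\rceil\geq\alpha'\ln n.
$$
From now on, $A$ denotes a subset of $[k]$ with $|A|\geq k_0$. There are
$n^{O(1)}$ such sets. Let
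$$
H=\lceil h^{1/6}\rceil,\qquad\delta=2^{-H/2}.
$$
Note that $e^{-cH}$ is eventually smaller than any negative power of
$h$.

The {\em features} of a true vertex $v$ on level $j\geq1$ are the values
$S_u$ at its descendants of depth $\min\{L,j\}$. We write them as
$(\Phi,\Phi')$, according to the child of $v$ above $u$. We claim that
we can choose a constant $L$, a constant $0<\eta\leq(1-\rho^2)/50$, and
bounded Lipschitz functions $\psi_j$, only finitely many of them
distinct, so that for all $j$,
\begin{equation}\label{eq:DV}
\E[\psi_j(\Phi,\Phi')]-\ln\E_\otimes[e^{\psi_j(\Phi,\Phi')}]\geq\theta+3\eta.
\end{equation}
Here $\E_\otimes$ refers to the product of the marginals.

Indeed, by the Donsker-Varadhan formula, the supremum of the left side
over bounded Lipschitz functions is $I(\Phi;\Phi')$. By
Proposition~\ref{prop:suff} and weak convergence, one depth and one
function give a value uniformly above $\theta$ for all $j$ larger than
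some $j_0$. Increase $L$ so that $L\geq j_0$. This does no harm, since
the old features are linear functions of the new ones. For $j\leq j_0$,
the features are now the leaf states, and we use $I_j>\theta$. This
proves the claim. The features are tight, uniformly in $j$, so we may
also assume that each $\psi_j$ depends only on the projection of its
argument onto a fixed compact cube.

Let $\chi(s)=\min\{s_1^2,b_0\}$, where $s_1$ is the first coordinate. By
Lemma~\ref{lem:linear}(a), we can take $b_0$ so large that
$\E[\chi(S_v)]\geq\vcal_j-\eta$ on every level $j$. In contrast,
\begin{equation}\label{eq:gap}
\E[\chi(S_j(B))]\leq\vcal_j-5\eta
\qquad\text{for $B$ as in Lemma~\ref{lem:linear}(b).}
\end{equation}

Suppose a vertex of level $j$ has a value $V^i$ and features
$(\Phi^i,\Phi'^i)$ for each $i\in A$. It passes the {\em information
test} if, for some ordering of the children in its top $\min\{L,j\}$
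levels,
\begin{equation}\label{eq:test1}
\frac1{|A|}\sum_{i\in A}\psi_j(\Phi^i,\Phi'^i)
-\ln\Big(\frac1{|A|^2}\sum_{i,i'\in A}e^{\psi_j(\Phi^i,\Phi'^{i'})}\Big)
\geq\theta+2\eta.
\end{equation}
It passes the {\em variance test} if
\begin{equation}\label{eq:test2}
\frac1{|A|}\sum_{i\in A}\chi(V^i)\geq\vcal_j-2\eta.
\end{equation}
Both statistics change by $o(1)$ if their inputs change by $o(1)$ on all
but $o(k)$ samples.

On the cube, $e^{\psi_j}$ is uniformly approximated by finite sums of
products of a Lipschitz function of $\Phi$ and one of $\Phi'$. Hence
there are a finite family $\fcal=-\fcal$ of bounded Lipschitz functions
of the features, and $\eta'>0$, with the following property. Call a true
internal vertex {\em atypical for $A$} if the average over $A$ of some
function in $\fcal$ exceeds its expectation by more than $\eta'$. Every
other true internal vertex $v$ passes both tests with margin $\eta/2$,
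when $V^i=S^i_v$ and its true features are used.

We will twice use the following observation. Let $F$ be a function of
one sample with $|F|\leq b$ and $\pr[F>a]\leq\eps$, where $|a|\leq b$.
Then
\begin{equation}\label{eq:amplify}
\pr\Big[\frac1{|A|}\sum_{i\in A}F^i>a+s\ \text{ for some }A\Big]
\leq2^k\eps^{sk_0/(2b)},
\end{equation}
since at least $sk_0/(2b)$ samples must have $F^i>a$. For fixed $s$ and
$b$, the bound is below any prescribed negative power of $n$ once $\eps$
is a small enough constant.

\begin{proposition}[Atypical Vertices Are Sparse]\label{prop:sparse}
There is a constant $K$ such that the following holds with probability
$1-o(1)$. For every $A$, every true vertex has at most $K$ atypical
vertices within depth $3H$. For $A=[k]$, the root has none.
\end{proposition}
\begin{proof}
Take $K+1$ distinct true vertices and a function in $\fcal$ for each.
Let $F$ be the centered average of these functions. By
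Lemma~\ref{lem:linear}(c), the covariance of two terms decays
exponentially in the distance between their vertices. Degrees are
bounded, so $\var[F]\to0$ uniformly as $K\to\infty$. By Chebyshev's
inequality and (\ref{eq:amplify}) with $a=s=\eta'/2$, for large $K$ the
probability that some average of $F$ exceeds $\eta'$ is at most
$n^{-2}$. There are $n^{1+o(1)}$ choices of the functions and of $K+1$
vertices within depth $3H$ of a common vertex. This proves the first
claim. The second follows from Hoeffding's inequality, since
$2^{3H}=n^{o(1)}$.
\end{proof}

\subsection{Topology Reconstruction}

A {\em candidate} of level $j$ is a complete binary tree with $j$ levels
whose leaf positions carry labels from $[n]$, possibly with repetitions.
We identify it with its root. We write $\desc{u}$ for the set of labels
below a vertex $u$. When a candidate is built from the samples in $A$,
each of its vertices stores values $V^i(u)$, $i\in A$, and may be marked
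as a {\em defect}. The features of a vertex of level $j$ are the values
at its descendants of depth $\min\{L,j\}$.

The algorithm is given in Figure~\ref{fig:algo}. It uses two further
constants, $\gamma\in(0,1)$ and $C_\star$, which are chosen in
Propositions~\ref{prop:errors} and~\ref{prop:size}. Two candidates of
level $j$ are {\em similar} if:
\begin{itemize}
\item they have the same number of defects at each depth $d\leq3H$; and
\item there is an isomorphism of their top $H$ levels under which
corresponding vertices $u,u'$ at each depth $d\leq H$ satisfy
$|\desc{u}\triangle\desc{u'}|\leq(\delta+\gamma2^{d-H})2^{j-d}$.
\end{itemize}

\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{0.94\textwidth}\small
\textbf{Algorithm}\\
\textit{Input:} Samples $(Z^i_{[n]})_{i=1}^k$;\quad
\textit{Output:} Tree.
\begin{itemize}
\item For every $A$, let $\lcal_0(A)$ consist of the $n$ single leaves,
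with $V^i(a)=X^i_a$.
\item For $j=1,\ldots,h$ and every $A$ with $G(|A|-k_0)\geq j$, form all
candidates $x$ whose two children are in $\lcal_{j-1}(A)$. Then:
\begin{enumerate}
\item \textbf{Hidden States.} For $i\in A$, let $\ncal_j(A,i)$ be the
family of unions of at most $2^G$ label sets of members of
$\lcal_{(j-G)_+}(A\setminus\{i\})$. Find $B\in\ncal_j(A,i)$ with
$|B\triangle\desc{x}|\leq h^2\delta2^j$, and set $V^i(x)=S^i_j(B)$.
Discard $x$ if this is impossible for some $i$.
\item \textbf{Tests.} Mark $x$ as a defect unless it passes
(\ref{eq:test1}) and (\ref{eq:test2}). Discard $x$ if it has more than
$K$ defects within depth $3H$.
\item \textbf{Repetitions.} Discard $x$ if
$|\desc{x}|<(1-h^2\delta)2^j$, or if two of its vertices on a common
level $l\geq j-H$ share more than $5\gamma2^l$ labels.
\item \textbf{Pruning.} Let $\lcal_j(A)$ be a maximal family of
remaining candidates, no two of which are similar. If it has more than
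$n^{C_\star}$ members, replace it by the empty list.
\end{enumerate}
\item Take a member of $\lcal_h([k])$ with no defect within depth $3H$.
Keep one copy of each of its labels, fill the other positions with the
missing labels, and output the result. If there is no such member,
output any tree.
\end{itemize}
\end{minipage}}
\caption{Tree-building algorithm. All choices follow a fixed
deterministic rule.}\label{fig:algo}
\end{figure}

The lists used in Step 1 have already been built, since
$(j-G)_+\leq G(|A|-1-k_0)$. All lists and families have polynomial size.
Similarity can be decided by dynamic programming over pairs of vertices.
So the algorithm runs in polynomial time.

For a true vertex $v$, let $S^\circ_v$ be the conditional expectation of
$S_v$ given the seeds within distance $\sqrt h$ of $v$.

\begin{proposition}[Robust Hidden State Estimates]\label{prop:robust}
For any choice of the constants, the following hold with probability
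$1-o(1)$.
\begin{enumerate}
\item[(a)] For all $A,i,j$, every $B\in\ncal_j(A,i)$, and every sum
$\omega$ of at most $h$ indicator vectors of true clades with
$\Vert\one_B-\omega\Vert_1\leq h^{-10}2^j$, we have
$|S^i_j(B)-S^i_j(\omega)|\leq1/h$.
\item[(b)] For every true $v$, we have $|S^i_v-S^{\circ,i}_v|\leq1/h$
for all but $C\sqrt h$ samples $i$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The family $\ncal_j(A,i)$ is independent of sample $i$, and we
condition on it. The vector $\one_B-\omega$ has integer entries bounded
by $h$. By Lemma~\ref{lem:linear}(a), each inequality fails with
probability at most $Ce^{-ch^6}$. There are $e^{O(h^2)}$ inequalities.

(b) By Lemma~\ref{lem:linear}(c), a given sample violates the inequality
with probability at most $e^{-c\sqrt h}$. The probability of $C\sqrt h$
violations is at most $(ke^{-c\sqrt h})^{C\sqrt h}\leq n^{-2}$ for large
$C$.
\end{proof}

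\subsection{Structure of the Candidates}

A vertex $u$ of a candidate is {\em sound} if $\desc{u}$ contains at
least $9/10$ of some true clade of the same level. That clade is unique,
and we call its root $v(u)$. Leaves are sound.

Suppose $u$ and a child $u'$ are sound. Then $v(u')$ is a child of
$v(u)$, since otherwise $\desc{u}$ would contain at most $55\%$ of
$\desc{v(u)}$. If both children are sound, they are assigned to
different children of $v(u)$, since otherwise $\desc{u}$ would contain
at most $60\%$ of $\desc{v(u)}$.

Call a leaf position below a sound vertex $p$ {\em faithful to $p$} if
every vertex on its path to $p$ is sound. The previous paragraph gives:
\begin{itemize}
\item[(F)] The map $v(\cdot)$ embeds the union of the faithful paths
into the true subtree of $v(p)$, preserving labels. If $b$ positions are
unfaithful, then both $\one_{\desc{p}}$ and the vector of label
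multiplicities of $p$ are within $\ell^1$ distance $2b$ of
$\one_{\desc{v(p)}}$.
\end{itemize}

Let $m$ be a constant. A candidate is {\em regular} if each of its
vertices passes Step 3 and has at most $2m$ unsound vertices within
depth $H$. This depends only on the labels. Grouping descendants by
their ancestors $H$ levels up, we see:
\begin{itemize}
\item[(R)] In a regular candidate, the fraction of unsound vertices
among those at depth $d$ below any given vertex is at most
$2m2^{-\min\{d,H\}}$.
\end{itemize}

The next lemma says that, near its root, a regular candidate is
assembled from a small number of nearly true clades.

\begin{lemma}[Skeleton]\label{lem:skeleton}
Every regular candidate $x$ has a subtree rooted at $x$, called its {\em
skeleton}, in which every vertex has zero or two children, and with the
following properties. It has $O(H^2)$ vertices and depth at most $3H$.
The unsound vertices within depth $H$ of $x$ are internal vertices of
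the skeleton. Its terminal vertices, called {\em pieces}, are sound, and
so are all vertices within depth $L$ of a piece. Put
$$
\omega_u=\sum_{\text{pieces $p$ below or equal to $u$}}\one_{\desc{v(p)}}
$$
for $u$ in the skeleton, and $\omega_u=\one_{\desc{v(u)}}$ for $u$
within depth $L$ of a piece. For all these $u$,
\begin{equation}\label{eq:ideal}
\Vert\one_{\desc{u}}-\omega_u\Vert_1\leq e^{-cH}2^{\lev(u)}.
\end{equation}
The constants may depend on $m$.
\end{lemma}
\begin{proof}
Let $D=\lfloor H/(4m+4)\rfloor$. Start with $x$. Add the paths from $x$
to the unsound vertices within depth $H$, and add both children of every
vertex on these paths. This gives $O(H)$ vertices.

Let $p$ be a terminal vertex of this tree. It has at most $2m$ unsound
vertices within depth $H$. So there is $e\leq H-D$ such that none has
depth in $[e,e+D]$ below $p$. Add the paths from $p$ to its unsound
descendants of depth less than $e$, again with both children of every
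vertex on them. Doing this once for each $p$ gives the skeleton. It has
$O(H^2)$ vertices and depth at most $2H+1$. No piece has an unsound
vertex within depth $D$.

Let $u$ be within depth $L$ of a piece. By (R), the fraction of
positions unfaithful to $u$ is at most $2mh2^{L-D}$, and (F) gives
(\ref{eq:ideal}). For $u$ in the skeleton, sum the bounds from (F) on
the multiplicity vectors of the pieces below $u$. By Step 3, the
multiplicity vector of $u$ is within $h^2\delta2^{\lev(u)}$ of
$\one_{\desc{u}}$. This gives (\ref{eq:ideal}) again.
\end{proof}

The {\em type} of $x$ consists of its level, the shape of its skeleton,
and the true vertices $v(p)$ assigned to the pieces. The {\em ideal
value} at $u$ is $S^*(u)=S_{\lev(u)}(\omega_u)$. It is a combination of
$O(H^2)$ variables $S_v$ with coefficients at most $1$. This combination
is determined by the type, up to the ordering of children below the
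pieces.

A {\em survivor} is a single leaf, or a candidate that passes Steps 1--3
for some $A$. Every vertex of a survivor is the root of a survivor. For
a regular survivor, Step 1, (\ref{eq:ideal}) and
Proposition~\ref{prop:robust}(a) give
\begin{equation}\label{eq:values}
|V^i(u)-S^{*,i}(u)|\leq1/h
\end{equation}
for all $i\in A$ and all $u$ as in Lemma~\ref{lem:skeleton}.

\begin{proposition}[Survivors Have Few Errors]\label{prop:errors}
There are constants $m$ and $\gamma$, not depending on $C_\star$, such
that with probability $1-o(1)$ every survivor has fewer than $m$ unsound
vertices within depth $H$.
\end{proposition}
\begin{proof}
Assume the conclusions of Proposition~\ref{prop:robust}. A
counterexample $x$ of smallest level has at most $2m-1$ unsound vertices
within depth $H$, so it is regular. Link two of its pieces $p,p'$ if
$v(p)$ and $v(p')$ are within distance $3\sqrt h$ in $\phy$. Call the
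connected components {\em groups}.

To specify a type with $\kappa$ groups, choose the level, the shape, a
spanning forest of the groups, and one true vertex for each group. Each
remaining piece then has $2^{O(\sqrt h)}$ possible assignments. Since
$\kappa=O(H^2)$, the number of such types is at most
\begin{equation}\label{eq:types}
(2n)^\kappa\,2^{O(H^2\sqrt h)}=n^{\kappa+o(1)}.
\end{equation}
The same bound holds if we also record which skeleton vertices are
defects, which are unsound, and the orderings used in their tests. We
include this information in the type from now on.

\medskip
\noindent{\em Many groups.}
Replace each $S_v$ in the ideal values by $S^\circ_v$. By
Proposition~\ref{prop:robust}(b), the values change by $O(H^2/h)$ except
on $O(H^2\sqrt h)=o(k)$ samples. By (\ref{eq:values}), at every internal
skeleton vertex that is not a defect, the statistic in (\ref{eq:test1})
computed from the new values is at least $\theta+\eta$. We bound the
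probability of this event for a fixed type and a fixed $A$.

The variables $S^\circ_v$ used by different groups depend on disjoint
sets of seeds, so they are independent. Start with each group in its own
class, and process the internal skeleton vertices from the bottom up.
When we reach $u$, the pieces below each child of $u$ lie in a single
class. If the two classes differ, merge them. There are $\kappa-1$
merges, and at least $\kappa-1-K$ of them occur at vertices that are not
defects. We use the tests only at these vertices.

Each such test is an event about the merged class, and it is invariant
under permutations of $A$. So, conditionally on the earlier tests
passing, the current classes remain independent, and each is
exchangeable over $A$. At the next merge, the sequences $(\Phi^i)$ and
$(\Phi'^i)$ are therefore independent and exchangeable.

Partition the range of $\Phi$ into a bounded number of cells, so that
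$\psi_j$ varies by at most $\eta/2$ on each product of cells. By the
Donsker-Varadhan inequality, a statistic of at least $\theta+\eta$
forces the two sequences of cells to have empirical mutual information
at least $\theta$. Given the first sequence and the cell counts of the
second, the second is a uniformly random arrangement. By the method of
types~\cite[Chapter~2]{CK11}, the conditional probability of passing is
at most $k^Ce^{-\theta|A|}\leq n^{-\alpha'\theta+o(1)}$.

By (\ref{eq:types}), the probability that this occurs for some $A$ and
some type with more than $\kappa_0$ groups is at most
$$
2^k\sum_{\kappa>\kappa_0}n^{\kappa+o(1)}\,
n^{-(\alpha'\theta-o(1))(\kappa-1-K)}.
$$
Since $\alpha'\theta>1$, this is $o(1)$ for a constant $\kappa_0$ that
depends only on $\alpha$, $\alpha'\theta$ and $K$. In particular,
$\kappa_0$ does not depend on $m$ or $\gamma$.

\medskip
\noindent{\em Few groups.}
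At most $n^{\kappa_0+1}$ types remain. For each one that can belong to a
counterexample, fix deterministically a regular labeled tree of that
type. Choose in it $m'=m-K$ unsound vertices $z$ within depth $H$ that
are not marked as defects. Let
$$
F=\frac1{m'}\sum_z\left(\chi(S^*(z))-\vcal_{\lev(z)}\right).
$$
By (\ref{eq:test2}) and (\ref{eq:values}), a counterexample of this type
forces the average of $F$ over some $A$ to be at least $-2\eta-o(1)$.

Consider the sets $\desc{z}$ in the fixed tree. By Step 3, we can make
those on a common level disjoint by deleting at most
$5\gamma m2^{\lev(z)}$ labels from each. Call the resulting sets $B_z$,
and define $F'$ like $F$, with $S_{\lev(z)}(B_z)$ in place of $S^*(z)$.
By (\ref{eq:ideal}) and Lemma~\ref{lem:linear}(a),
$$
\Vert F-F'\Vert_2\leq C\sqrt{\gamma m}+o(1),
$$
with $C$ independent of $m$ and $\gamma$. By (\ref{eq:gap}),
$\E[F']\leq-5\eta$. By Lemma~\ref{lem:linear}(d), $\var[F']\to0$ as
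$m\to\infty$. Taking $m$ large and then $\gamma$ small, we can make
$\pr[F>-3\eta]$ smaller than any prescribed constant. The bound on $|F|$
does not depend on $m$. So (\ref{eq:amplify}), with $a=-3\eta$ and
$s=\eta/2$, bounds the probability for this type by $n^{-\kappa_0-2}$. A
union bound finishes the proof.
\end{proof}

\begin{proposition}[List Size]\label{prop:size}
There is a constant $C_\star$, depending only on $m$ and $\gamma$, such
that no list is emptied in Step 4 when the conclusion of
Proposition~\ref{prop:errors} holds.
\end{proposition}
\begin{proof}
All survivors are regular. Fix $t$ with $8m2^{-t}\leq\gamma$. The {\em
signature} of a survivor is the tree of its vertices within depth $H+t$,
taken up to isomorphism, with each sound vertex $u$ labeled by $v(u)$.

This tree has a bounded number of unsound vertices. To specify it, first
give the paths leading to them. Next give the labels of the root, if
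sound, and of the sound children of unsound vertices, with at most $2n$
choices each. Every other sound vertex on or next to the paths has two
possible labels, given the label of its parent. The rest is determined
up to isomorphism. So there are $n^{O(1)}2^{O(H)}$ signatures. There are
also at most $(3H+2)^K=n^{o(1)}$ possible lists of defect counts by
depth.

It remains to show that two survivors of level $j$ with the same
signature and defect counts are similar. This is clear if $j\leq H+t$.
Otherwise let $u,u'$ be corresponding vertices at depth $d\leq H$. Call
a leaf position {\em bad} if it has an unsound ancestor at depth at
least $H+t$ from the root. By regularity and (R), the fraction of bad
positions below $u$, or below $u'$, is at most
$2m2^{d-H-t}+2mh2^{-H}$. Applying (F) at the sound vertices of depth
$H+t$ gives
$$
|\desc{u}\triangle\desc{u'}|\leq4\left(2m2^{d-H-t}+2mh2^{-H}\right)2^{j-d}
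\leq(\gamma2^{d-H}+\delta)2^{j-d},
$$
as required.
\end{proof}

\begin{proposition}[True Clades Are Represented]\label{prop:complete}
Assume the conclusions of Propositions~\ref{prop:sparse},
\ref{prop:robust} and~\ref{prop:size}. For every list $\lcal_j(A)$ and
every true $v$ of level $j$, some $x\in\lcal_j(A)$ has the following
properties.
\begin{enumerate}
\item[(i)] Under an isomorphism of the top $H$ levels of $x$ and $v$,
corresponding label sets at depth $d\leq H$ differ in at most
$(2j\delta+2\gamma2^{d-H})2^{j-d}$ labels.
\item[(ii)] For each $d\leq3H$, the number of defects at depth $d$ below
$x$ is at most the number of vertices at depth $d$ below $v$ that are
atypical for $A$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $j$, for all $A$ at once. The case $j=0$ is clear.
Let $x$ be obtained by joining representatives of the two children of
$v$. Relative to the size of the true clade, its error is at most
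$2(j-1)\delta+2\gamma2^{-H}$ at depth $0$, and at most
$2(j-1)\delta+\gamma2^{d-H}$ at depth $1\leq d\leq H$. So the relative
error is at most $3h\delta$ within depth $L$, and at most $2\gamma$
within depth $H$. Hence $x$ passes Step 3.

For $i\in A$, the descendants of $v$ on level $(j-G)_+$ have
representatives in $\lcal_{(j-G)_+}(A\setminus\{i\})$. The union of
their label sets is within $3h\delta2^j$ of $\desc{v}$, and hence within
$h^2\delta2^j$ of $\desc{x}$. So $x$ passes Step 1. By
Proposition~\ref{prop:robust}(a), all values within depth $L$ of $x$ are
within $1/h$ of the corresponding true $S^i_u$. Therefore $x$ is a
defect only if $v$ is atypical. This gives (ii), and $x$ passes Step 2
by Proposition~\ref{prop:sparse}.

By maximality, $\lcal_j(A)$ contains a candidate similar to $x$. It has
the same defect counts, and its relative error at depth $d$ is larger by
at most $\delta+\gamma2^{d-H}$. Since $\gamma2^{-H}\leq\delta$, it
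satisfies (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}(Theorem~\ref{thm:all})
After fixing $G$ and the tests, we choose $K,\kappa_0,m,\gamma,C_\star$
in this order. With probability $1-o(1)$, the conclusions of
Propositions~\ref{prop:sparse}--\ref{prop:complete} all hold. Then the
representative of the true root in $\lcal_h([k])$ has no defect within
depth $3H$. So the algorithm selects some regular survivor $x$ with this
property.

We claim that, with probability $1-o(1)$, no such $x$ has an unsound
vertex $z$ within depth $H$. The pieces of $x$ have level at least
$h-3H$, so there are only $2^{O(H^3)}=n^{o(1)}$ choices for its type and
for $z$. For each choice, (\ref{eq:gap}), (\ref{eq:ideal}) and
Lemma~\ref{lem:linear}(a) give
$\E[\chi(S^*(z))]\leq\vcal_{\lev(z)}-5\eta+o(1)$. But $z$ is not a
defect, so by (\ref{eq:values}) the average of $\chi(S^{*,i}(z))$ over
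$[k]$ is at least $\vcal_{\lev(z)}-2\eta-o(1)$. By Hoeffding's
inequality this has probability at most $n^{-c}$. The claim follows by a
union bound.

By (R), at most $2mh2^{-H}n$ positions are unfaithful to $x$. By (F),
the faithful positions span the same labeled tree in $x$ as their labels
do in $\phy$. Removing repeated labels changes at most one faithful
position for each unfaithful one. Therefore
$\agr(\ephy)\geq1-4mh2^{-H}\geq1-2^{-H/2}$.
\end{proof}

\section{Fraction of Correct Clades}

Level $j$ contains $n/2^j$ clades. Up to an arbitrarily small error,
clade accuracy therefore depends only on a bounded number of levels, and
no error correction is needed. Below, a random count is called $o(n)$ if
its expectation is.

\subsection{Proof of Theorem~\ref{thm:stairs}}

\begin{proof}(Theorem~\ref{thm:stairs})
For the upper bound on accuracy, we may assume $J<\infty$. Fix $j>J$, so
that $\alpha I_j<1$, and apply Proposition~\ref{prop:color} with $j$ in
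place of $J$. The clades of $\ephy$ that are unions of two blocks give
disjoint pairs of blocks, determined by $(Y,F)$. Such a pair can be a
true clade only if its two colors agree. By Pinsker's inequality, this
has posterior probability at most $2^{-d}+\sqrt{\Delta/2}$, where
$\Delta$ is the divergence of the two colors from the uniform law. By
superadditivity and Cauchy-Schwarz, the expected number of correct
clades on level $j$ is at most $n2^{-d}+n^{1-c/2}=o(n)$. This holds for
each fixed $j>J$, so $\limsup\E[\cl(\ephy)]\leq1-2^{-J}$.

For the algorithm, fix a finite $J'\leq J$. By
Proposition~\ref{prop:info} and Jensen's inequality, the mean of
$\ln\ell_j$ for non-siblings at distance $d$ is less than $I_j$, and is
at most $C\rho^d$. So there is $\eta>0$ such that, for all $j\leq J'$,
these means are at most $I_j-2\eta$ and $\alpha(I_j-\eta)>1$.

Start with the single leaves. For $j=1,\ldots,J'$, connect two current
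trees if $\ln\Lambda\geq k(I_j-\eta)$. Take a maximal matching in this
graph, complete it arbitrarily to a perfect matching, and join the
matched trees. Build the levels above $J'$ arbitrarily.

Consider this test on all pairs of true subtrees of level $j-1$. By
Bernstein's inequality, it errs with probability at most $n^{-c}$ on
each of the $n^{1+o(1)}$ pairs within distance $2\sqrt h$. By
Proposition~\ref{prop:info} and Markov's inequality, it accepts each
other pair with probability at most
$(1+o(1))e^{-k(I_j-\eta)}=o(1/n)$. So it errs on $o(n)$ pairs.

Suppose that all but $o(n)$ current trees are true subtrees. After
deleting $o(n)$ vertices, the graph consists exactly of disjoint true
sibling pairs. A maximal matching can miss such a pair only by matching
one of its members to a deleted vertex. Hence all but $o(n)$ of the new
trees are true subtrees, and the result follows by induction on $j$.
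\end{proof}

\subsection{Unknown Edge Weights}

\begin{proof}(Theorem~\ref{thm:unknown})
The class contains the model with all weights equal to $g$. If
$\alpha I_\infty(g)<1$, the first part of the previous proof shows that
in this model almost all clades of some fixed level are missed.

Now suppose $\alpha I_\infty(g)>1$, and let $r=2e^{-2g}-1$. Give each
leaf $a$ the unit vector $U_a\in\mathbb{R}^k$ in the direction of
$(Z^i_a)_{i\leq k}$. On each level, find a perfect matching of maximum
weight, where the pair $\{u,w\}$ has weight
$\ln\max\{\langle U_u,U_w\rangle,r/2\}$. Join each matched pair, and
give the new root the normalized sum of the two vectors.

For the analysis, define $U_v$ by the same recursion on the true tree.
Define its population version $\bar U_v$ by starting from $Z_a$ and
normalizing each sum to have variance $1$. Let $a_v$ be the correlation
of $\bar U_v$ with the state of the parent of $v$. We claim that
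$a_v\geq\sqrt r$. This holds at the leaves. If $v$ has children $u,w$,
the correlation of $\bar U_v$ with $Z_v$ is
$(a_u+a_w)/\sqrt{2+2a_ua_w}$, which increases in both arguments on
$[0,1]$. Its square is thus at least $2r/(1+r)=re^{2g}$, and the claim
follows. Two vertices $u,w$ on the same level have population
correlation $a_ua_w$ if they are siblings, and at most $e^{-2f}a_ua_w$
otherwise.

Fix a level and $\eta>0$. The quantity $\langle U_u,U_w\rangle$ is a
function of the empirical second moments of boundedly many leaves. This
function is continuous near the compact set of possible covariance
matrices, where it equals the population correlation. So, except with
probability $n^{-c}$,
$$
\left|\ln\frac{\langle U_u,U_w\rangle}{a_ua_w}\right|\leq\eta
\ \text{ for siblings,}\qquad
\langle U_u,U_w\rangle\leq e^{-f}a_ua_w\ \text{ otherwise.}
$$
We use this for the $n^{1+o(1)}$ pairs within distance $2\sqrt h$.

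For the other pairs, choose $r'\in(r/2,r)$ with
$-\frac\alpha2\ln(1-r'^2)>1$. If the two subtrees were independent,
rotation invariance would give
$\pr[\langle U_u,U_w\rangle\geq r']\leq(1-r'^2)^{(k-1)/2}\leq n^{-1-c}$.
In each sample, they depend on each other only through the posterior
means of $Z_u$ and $Z_w$, whose correlation is at most
$e^{-2f\sqrt h}$. So the density of their $k$ samples with respect to
the product law has $L^p$ norm $1+o(1)$ for every fixed $p$. By
H\"older's inequality with $p$ large, the true probability is $o(1/n)$.

Suppose inductively that all but $o(n)$ current trees are true subtrees.
Set aside the others, those that belong to a pair violating the
estimates above, and those left without their sibling. This sets aside
$o(n)$ trees. For each remaining $u$, subtract $\ln a_u$ from the weight
of every pair containing $u$. This changes all perfect matchings by the
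same amount. Among the remaining trees, sibling pairs now have weight in
$[-\eta,\eta]$, and other pairs have weight at most $-b$, where
$b=\min\{f,\ln(r/r')\}$. All weights are bounded. Compare the optimal
matching with one that contains all remaining sibling pairs. It follows
that the optimal matching has at most $2\eta n/b+o(n)$ wrong pairs.
Since $\eta$ is arbitrary, it has $o(n)$ wrong pairs. This completes the
induction for every fixed level, uniformly in the weights.
\end{proof}

\section{Concluding remarks}

We have identified $\ln n/I_\infty$ as the number of samples at which a
homogeneous balanced latent tree becomes learnable. Three questions are
left open.
\begin{itemize}
\item Does Theorem~\ref{thm:all} hold for every GTR model?
Theorems~\ref{thm:nothing} and~\ref{thm:stairs} do. Our proof applies
whenever all eigenvalues are in the KS regime and the conclusion of
Proposition~\ref{prop:suff} holds. Beyond the KS regime, one would need
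a nonlinear hidden state estimator that tolerates misplaced leaves.
\item What is the threshold for agreement when the edge weights vary, or
when the tree is unbalanced? Theorem~\ref{thm:unknown} concerns clade
accuracy only. With unequal weights, a few leaves misplaced from a
strongly correlated clade can outweigh the signal of a weakly correlated
one, so Lemma~\ref{lem:linear}(a) has no direct analogue.
\item Can a practical method attain the threshold? The running time in
Theorem~\ref{thm:all} is a polynomial whose degree grows as
$\alpha I_\infty$ approaches $1$. We do not know whether maximum
likelihood, or a simple matching rule followed by local corrections, has
the same guarantee.
\end{itemize}

\end{document}
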